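# A short proof of global convergence for a line search filter sequential adaptive cubic regularisation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pei, Wang, Song, Gao and Zhu combined adaptive regularisation using cubics (ARC) with a line search filter to solve equality constrained problems. Their convergence theorem states that the constraint violation tends to zero and that the projected gradient tends to zero along a subsequence. We give a self-contained proof with two lemmas. Feasibility follows from a backward induction, and optimality from a single lower bound on the accepted step. The proof does not distinguish finite from infinite filters, or bounded from unbounded regularisation parameters. We use the switching condition that appears in the original proofs. An example shows that the slightly different condition printed in the original description of the method cannot be used for all admissible parameters.

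## 1. Introduction

Sequential methods for constrained optimization need a way to control the step and a rule for accepting it. ARC [1] controls the step through a cubic term with an adaptive weight. The filter of Fletcher and Leyffer [3] is an acceptance rule that needs no penalty parameter, and Wächter and Biegler [8] developed its line search form. Pei, Wang, Song, Gao and Zhu [6] joined these tools in the algorithm LsFSARC. Their global convergence result [6, Theorems 3.1 and 3.2] is

$$\lim_{k\to\infty}\|c(x_k)\|=0,\qquad \liminf_{k\to\infty}\|P_kg_k\|=0,$$

where $c$ is the constraint function and $P_kg_k$ is the projected gradient.

The analysis in [6] has fourteen lemmas and refers to other papers for four steps. It separates the cases of finitely and infinitely many filter updates, and those of bounded and unbounded regularisation parameters. Its pattern comes from [8], which is also the basis of the recent analysis of Xu and Shames [9]. Other analyses use different acceptance rules. Kiessling, Leyffer and Vanaret [5] replace the filter by a funnel. Gonzaga, Karas and Vanti [4] and Ribeiro, Karas and Gonzaga [7] update the filter differently and derive convergence from an efficiency condition, which must then be verified for each type of step.

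In this paper, we prove both limits directly, without invoking any result from these works. Two observations shorten the proof.

* If the constraint violation had a positive upper limit, every late iterate near that limit would improve the Lagrangian over all earlier late iterates. This proves feasibility for the whole sequence at once.
* Away from stationarity, the accepted step is bounded below by the smaller of the ARC radius and a multiple of the room left by the filter. Such steps must tend to zero, but then neither quantity can.

We measure the room left by the filter with a version of the *filter slack* of [4, 7]. The idea that backtracking cannot jump over an interval of acceptable steps is taken from [8, Lemma 10]. The estimates for the cubic model are crude forms of those in [1, 6].

Section 2 recalls the algorithm and Section 3 contains the whole convergence proof. Section 4 discusses the misprint in the switching condition, and Section 5 concludes.

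**Notation.** Norms are Euclidean. A subscript $k$ on a function means evaluation at $x_k$. Constants implied by $O(\cdot)$ depend on neither $k$ nor the step size.

## 2. Line search filter sequential ARC algorithm

The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,$$

where $c:\mathbb R^n\to\mathbb R^m$. As in [6], the functions are sufficiently smooth and the Jacobian $A(x)$ of $c$ has full row rank. Put

$$g=\nabla f,\quad P=I-A^T(AA^T)^{-1}A,\quad \lambda=(AA^T)^{-1}Ag,\quad \ell=f-\lambda^Tc,\quad h=\|c\|.$$

The KKT conditions read $Pg=0$, $h=0$. The only smoothness we need is that $g$ and $A$ are locally Lipschitz and that $\nabla\lambda_k$, which the algorithm uses, exists. Thus $f,c\in C^2$ is enough.

Let $H_k$ be a symmetric matrix and let $\sigma_k\ge\sigma_{\min}>0$ be the regularisation parameter. We write

$$\Delta_k:=\sigma_k^{-1/2}\le\bar\Delta:=\sigma_{\min}^{-1/2}.$$

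The search direction is $d_k=n_k+t_k$. The normal step $n_k=-A_k^T(A_kA_k^T)^{-1}c_k$ is used only if

$$\|n_k\|\le\beta_1\min\{1,\beta_2\Delta_k^{\beta_3}\}\Delta_k. \tag{2.1}$$

The tangential step $t_k\in\ker A_k$ is an exact or approximate minimizer on $\ker A_k$ of

$$q_k(t):=g_k^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3.$$

It is at least as good as the Cauchy step:

$$q_k(t_k)\le q_k(-\beta P_kg_k)\quad\text{for all }\beta\ge0. \tag{2.2}$$

The change of $\ell$ along $d_k$ is modelled by $m_k$, where

$$m_k(\alpha):=q_k(\alpha t_k)-\alpha e_k,\qquad e_k:=(\nabla\lambda_k^Td_k)^Tc_k,\qquad \delta_k:=-m_k'(0)=-g_k^Tt_k+e_k.$$

Let $\mathcal A$ be the set of indices $j$ for which $x_j$ is added to the filter. With $h_{\max}>h_0$, the prohibited region at iteration $k$ is

$$\mathcal F_k=\{(h,\ell):h\ge h_{\max}\}\ \cup\bigcup_{j\in\mathcal A,\ j<k}\{(h,\ell):h\ge(1-\gamma_h)h_j,\ \ell\ge\ell_j-\gamma_\ell h_j\}.$$

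Three tests apply to a trial point $y=x_k+\alpha d_k$. They are sufficient progress relative to $x_j$,

$$h(y)\le(1-\gamma_h)h_j\quad\text{or}\quad\ell(y)\le\ell_j-\gamma_\ell h_j, \tag{2.3}$$

the switching condition,

$$m_k(\alpha)<0\quad\text{and}\quad(-m_k(\alpha))^\omega(\alpha\Delta_k)^{1-\omega}>\kappa_hh_k^\varsigma, \tag{2.4}$$

and the Armijo condition,

$$\ell(y)\le\ell_k+\mu m_k(\alpha). \tag{2.5}$$

Backtracking is abandoned below the threshold

$$\alpha_k^{\min}=\begin{cases}\mu_\alpha\min\{\gamma_h,\ \gamma_\ell h_k/\delta_k,\ \kappa_hh_k^\phi\sigma_k^{1-\tau}/\delta_k^\tau\}&\text{if }\delta_k>0,\\ \mu_\alpha\gamma_h&\text{otherwise.}\end{cases} \tag{2.6}$$

**Algorithm 2.1 (LsFSARC).** Choose $x_0$, $\sigma_0$ and constants $\beta_3,\gamma_h,\gamma_\ell,\kappa_h,\mu\in(0,1)$; $\beta_1,\mu_\alpha\in(0,1]$; $\beta_2>0$; $\omega,\tau\ge1$; $\varsigma,\phi>2$; $0<\omega_1\le\omega_2<1$; $0<\eta_1<\eta_2<1$; and $1<\gamma_1\le\gamma_2$. Iteration $k$ is as follows.

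1. Stop if $x_k$ is a KKT point. If (2.1) fails, go to Step 5. Otherwise compute $d_k$ and set $\alpha=1$.
2. If $\alpha<\alpha_k^{\min}$, go to Step 5. Otherwise let $y=x_k+\alpha d_k$. If $(h(y),\ell(y))\notin\mathcal F_k$, accept $y$ and go to Step 4 in either of the following cases:
   * (a) both (2.4) and (2.5) hold;
   * (b) (2.4) fails and (2.3) holds with $j=k$. In this case, put $k$ in $\mathcal A$.
3. Replace $\alpha$ by a number in $[\omega_1\alpha,\omega_2\alpha]$ and return to Step 2.
4. Set $\alpha_k=\alpha$ and $x_{k+1}=y$. If $m_k(\alpha_k)<0$, let $\rho_k=(\ell_{k+1}-\ell_k)/m_k(\alpha_k)$. Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$, in $(\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $(\gamma_1\sigma_k,\gamma_2\sigma_k]$ in all other cases. The iteration ends.
5. (Restoration.) By decreasing $h$, find $y$ with $(h(y),\ell(y))\notin\mathcal F_k$ that satisfies (2.3) with $j=k$. Set $x_{k+1}=y$, put $k$ in $\mathcal A$, and choose $\sigma_{k+1}\ge\sigma_{\min}$.

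We denote by $\mathcal A_{\rm inc}\subseteq\mathcal A$ the set of iterations at which (2.1) fails. By construction,

$$h_k<h_{\max},\quad\text{and }y=x_k\text{ satisfies (2.3) for every }j\in\mathcal A\text{ with }j<k. \tag{2.7}$$

**Remark 2.1.** Algorithm 2.1 is the method as it is analysed in [6]. We have made explicit three conventions on which the proofs there rely:

* the Cauchy condition (2.2), used in [6, Lemma 3.1];
* the bound $\sigma_k\ge\sigma_{\min}$, used in [6, Lemmas 3.3, 3.8 and 3.9];
* the filter rules of [8], under which progress is tested against $x_k$ and restoration augments the filter, used in [6, Lemmas 3.3 and 3.9].

Likewise, (2.4) is the switching condition used in the proofs of [6, Lemmas 3.3 and 3.14]. The displayed formula [6, (2.15)] has the opposite exponent on $\alpha$. Section 4 treats that version.

## 3. Global convergence

**Assumptions G** (from [6]). Algorithm 2.1 generates an infinite sequence $\{x_k\}$, so restoration always succeeds and no iterate is a KKT point. Moreover:

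* **(G1)** All iterates lie in a compact set $X$.
* **(G2)** The derivatives of $f$ and $c$ exist and are Lipschitz on $X$.
* **(G3)** $\|H_k\|\le M_H$ for all $k$.
* **(G4)** Each $H_k$ is positive semidefinite on $\ker A_k$.
* **(G5)** For some $\delta_h,\kappa_n>0$, the inequality $h_k\le\delta_h$ implies $k\notin\mathcal A_{\rm inc}$ and $\|n_k\|\le\kappa_nh_k$.
* **(G6)** For $k\notin\mathcal A_{\rm inc}$, the singular values of $A_k$ are at least a constant $M_A>0$.

Since $\ell$ is continuous on $X$, the sequence $\{\ell_k\}$ is bounded. By (G4), $m_k$ is convex. As $m_k(0)=0$, this gives

$$-\alpha\delta_k\le m_k(\alpha)\le\alpha m_k(1)\qquad(0\le\alpha\le1). \tag{3.1}$$

Throughout, we measure a trial step by $s:=\alpha\Delta_k$ and the accepted step by $s_k:=\alpha_k\Delta_k$.

### 3.1. Preliminary results

The first lemma collects the size and Taylor estimates.

**Lemma 3.1.** *Under Assumptions G, there is $M>0$ such that, for all $k\notin\mathcal A_{\rm inc}$,*

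$$\max\{\|d_k\|,h_k,\delta_k\}\le M\Delta_k,\qquad|e_k|\le M\Delta_kh_k. \tag{3.2}$$

*If also $\alpha\in(0,1]$ and $s\le1/M$, then $y=x_k+\alpha d_k$ satisfies*

$$h(y)\le(1-\alpha)h_k+Ms^2,\qquad\ell(y)-\ell_k\le m_k(\alpha)+Ms(s+h_k). \tag{3.3}$$

*Proof.* By smoothness, (G1) and (G6), the singular values of $A$ are at least $M_A/2$ on a ball of fixed radius about $x_k$. On this ball, $g$, $A$ and hence $\lambda$ are bounded and Lipschitz, uniformly in $k$. In particular, $\nabla\lambda_k=O(1)$.

Taking $\beta=0$ in (2.2) and using (G4) gives $\frac13\sigma_k\|t_k\|^3\le\|g_k\|\|t_k\|$. Together with (2.1), this yields $d_k=O(\Delta_k)$ and $t_k=O(\Delta_k)$. The other bounds in (3.2) follow from $c_k=-A_kd_k$, $h_k<h_{\max}$ and the definitions of $e_k$ and $\delta_k$.

For $s$ below a fixed constant, $y$ lies in the ball. Since $A_kd_k=-c_k$ and $g_k^Tn_k=-\lambda_k^Tc_k$,

$$\begin{aligned}c(y)&=(1-\alpha)c_k+O(s^2),\\ f(y)&=f_k+\alpha g_k^Tt_k-\alpha\lambda_k^Tc_k+O(s^2),\\ \lambda(y)&=\lambda_k+O(s).\end{aligned}$$

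The first line gives the bound on $h(y)$. The three lines together give $\ell(y)-\ell_k=\alpha g_k^Tt_k+O(s^2+sh_k)$. Finally, $\alpha g_k^Tt_k=-\alpha\delta_k+\alpha e_k\le m_k(\alpha)+O(sh_k)$ by (3.1). ∎

### 3.2. Feasibility

**Theorem 3.1.** *Under Assumptions G, $\lim_{k\to\infty}h_k=0$.*

*Proof.* Let $\psi(h):=\min\{\gamma_\ell h,\ \mu\kappa_hM^{1-\omega}h^\varsigma\}$. If $j\notin\mathcal A$, then (2.4) and (2.5) hold at $\alpha_j$. Since $-m_j(\alpha_j)\le Ms_j$ by (3.1) and (3.2), condition (2.4) gives $\kappa_hh_j^\varsigma<-M^{\omega-1}m_j(\alpha_j)$. Hence, by (2.5),

$$\ell_{j+1}\le\ell_j-\psi(h_j)\qquad(j\notin\mathcal A). \tag{3.4}$$

Suppose that $h^*:=\limsup h_k>0$. Choose $a$ with $(1-\gamma_h)h^*<a<h^*$, and then $K$ such that $(1-\gamma_h)h_j<a$ for all $j\ge K$. The set $S=\{k\ge K:h_k\ge a\}$ is infinite. We claim that each $k\in S$ satisfies

$$\ell_k\le\ell_j-\psi(h_j)\qquad(K\le j<k). \tag{3.5}$$

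We use downward induction on $j$. If $j\in\mathcal A$, then $h_k\ge a>(1-\gamma_h)h_j$, so (2.7) gives (3.5). If $j\notin\mathcal A$, then $\ell_k\le\ell_{j+1}$, either because $j+1=k$ or by the induction hypothesis, and (3.4) gives (3.5).

Thus $\ell$ falls by at least $\psi(a)>0$ from each element of $S$ to the next. This contradicts the boundedness of $\{\ell_k\}$. ∎

### 3.3. Optimality

Define the filter slack

$$v_k:=\min\Big(\{h_{\max}\}\cup\{(1-\gamma_h)h_j:\ j\in\mathcal A,\ j<k,\ \ell_j-\gamma_\ell h_j<\ell_k\}\Big).$$

By (2.7), $h_k\le v_k\le h_{\max}$. By the definition of $\mathcal F_k$,

$$h(y)<v_k\ \text{ and }\ \ell(y)<\ell_k\quad\Longrightarrow\quad(h(y),\ell(y))\notin\mathcal F_k. \tag{3.6}$$

The next lemma describes the line search at a nearly feasible, nonstationary iterate.

**Lemma 3.2.** *Let Assumptions G hold and let $\epsilon>0$. There are $\kappa,\nu,\bar s,\bar h>0$ such that, whenever $\|P_kg_k\|\ge\epsilon$ and $h_k\le\bar h$:*

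1. *$k\notin\mathcal A$ and $\ell_k-\ell_{k+1}\ge\mu\kappa s_k$;*
2. *$s_k\ge\min\{\Delta_k,\omega_1\nu v_k\}$;*
3. *if $s_k\le\bar s$, then $\Delta_{k+1}\ge\Delta_k$.*

*Proof.* Fix $b>0$ with $\frac12M_H\bar\Delta b+\frac13b^2\le\epsilon/2$, and put

$$\kappa=\frac{b\epsilon}4,\quad\eta=\max\{\mu,\eta_2\},\quad\bar s=\frac1M\min\Big\{1,\frac{(1-\eta)\kappa}2\Big\},\quad\nu=\min\Big\{\frac{\bar s}{h_{\max}},\frac1M,\frac1{2M\bar\Delta}\Big\}.$$

Since $\varsigma,\phi>1$, we can choose $0<\bar h\le\min\{\delta_h,\bar s\}$ so small that

$$\kappa_h\kappa^{-\omega}\bar h^{\varsigma-1}<\omega_1\nu,\qquad\kappa_h\kappa^{-\tau}\bar\Delta^{\tau-1}\bar h^{\phi-1}<\omega_1\nu. \tag{3.7}$$

By (G5), $k\notin\mathcal A_{\rm inc}$.

*Model decrease.* Taking $\beta=b\Delta_k/\|P_kg_k\|$ in (2.2) gives

$$q_k(t_k)\le b\Delta_k\big(-\epsilon+\tfrac12M_H\Delta_kb+\tfrac13b^2\big)\le-2\kappa\Delta_k.$$

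Also $|e_k|\le M\bar s\Delta_k\le\kappa\Delta_k$. Thus $m_k(1)\le-\kappa\Delta_k$, and (3.1) yields

$$-m_k(\alpha)\ge\kappa s\quad(0<\alpha\le1),\qquad\delta_k\ge\kappa\Delta_k. \tag{3.8}$$

*Short steps pass the Armijo test and the filter.* If $s\le\bar s$, then $Ms(s+h_k)\le(1-\eta)\kappa s$. So (3.3) and (3.8) give

$$\ell(y)-\ell_k\le\eta\,m_k(\alpha)<0, \tag{3.9}$$

which implies (2.5). If $0<s\le\nu v_k$, then $s\le\bar s$ and, in addition,

$$h(y)\le(1-\alpha)h_k+\alpha M\Delta_ks\le(1-\alpha)v_k+\tfrac12\alpha v_k<v_k.$$

By (3.6), such a step is also acceptable to the filter.

*Long steps pass the switching test and the threshold.* If $s\ge\omega_1\nu h_k$, then (2.6), (3.7) and (3.8) give

$$(-m_k(\alpha))^\omega s^{1-\omega}\ge\kappa^\omega s>\kappa_hh_k^\varsigma,\qquad\alpha_k^{\min}\Delta_k\le\kappa_h\kappa^{-\tau}\bar\Delta^{\tau-1}h_k^\phi\le s.$$

That is, (2.4) holds and $\alpha\ge\alpha_k^{\min}$.

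*Backtracking.* Let $L=\min\{\Delta_k,\omega_1\nu v_k\}$. Since $\Delta_k\ge h_k/M\ge\nu h_k$ and $v_k\ge h_k$, we have $L\ge\omega_1\nu h_k$. The first trial has $s=\Delta_k\ge L$. Any trial with $s\ge L$ is long, so it leads neither to Step 2(b) nor to Step 5. It can be rejected only if $s>\nu v_k$, and then the next trial again has $s\ge L$. Therefore the line search ends in Step 2(a), with $s_k\ge L$.

This proves assertion 2. Assertion 1 follows from (2.5) and (3.8). If $s_k\le\bar s$, then (3.9) gives $\rho_k\ge\eta_2$, which proves assertion 3. ∎

We can now prove the main theorem.

**Theorem 3.2.** *Under Assumptions G, $\liminf_{k\to\infty}\|P_kg_k\|=0$.*

*Proof.* First, $h_j>0$ for every $j\in\mathcal A$. Indeed, if $h_j=0$, then $P_jg_j\ne0$, and Lemma 3.2 with $\epsilon=\|P_jg_j\|$ gives $j\notin\mathcal A$.

Suppose that $\|P_kg_k\|\ge\epsilon>0$ for all large $k$. By Theorem 3.1, Lemma 3.2 applies to all large $k$. By assertion 1, $\mathcal A$ is finite, so $v_k$ is bounded away from zero. The same assertion gives $s_k\to0$, because $\{\ell_k\}$ is bounded. By assertion 3, $\Delta_k$ is then eventually nondecreasing, so it too is bounded away from zero. Now assertion 2 contradicts $s_k\to0$. ∎

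## 4. An example on the switching condition

This section is not needed for the proof above. It explains our reading of [6, (2.15)], which is printed as

$$m_k(\alpha)<0\quad\text{and}\quad(-m_k(\alpha))^\omega(\alpha\sqrt{\sigma_k})^{\omega-1}>\kappa_hh_k^\varsigma. \tag{4.1}$$

The left side of the second inequality is the one in (2.4) multiplied by $\alpha^{2\omega-2}\in[(s/\bar\Delta)^{2\omega-2},1]$. Thus (4.1) implies (2.4), and Theorem 3.1 holds for (4.1) with the same proof.

Theorem 3.2 also holds for (4.1) if $\varsigma>2\omega-1$. In the estimate for long steps, $\kappa^\omega s$ becomes $\kappa^\omega\bar\Delta^{2-2\omega}s^{2\omega-1}$, which still exceeds $\kappa_hh_k^\varsigma$ when $\bar h$ is small. Without a restriction on the exponents, however, Theorem 3.2 is false for (4.1).

**Example 4.1.** Use polar coordinates $(r,\theta)$ on the half-plane $r\cos\theta\ge\frac12$, which contains all points below. Let $f=\theta$ and $c=10(r-1)$ there, extended smoothly to $\mathbb R^2$. Then $\lambda=0$ and $\ell=\theta$ on the half-plane. Take $H_k=0$, $\sigma_k=1$, $\gamma_h=\gamma_\ell=\frac12$, $\omega=2$ and $\varsigma=\frac52$.

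For a sufficiently small $z_0>0$, define $z_k>0$ and $x_k$ by

$$w_k:=z_k+z_k^2,\qquad w_{k+1}=z_k/2,\qquad(r_k,\theta_k)=(1+z_k,\,-z_k^{1/4}),$$

and let $h_{\max}=10w_0$. We show by induction that the algorithm with (4.1) can generate $\{x_k\}$ with every index in $\mathcal A$.

At $x_k$, write $z=z_k$. The normal step points inward and has length $z$. The exact tangential step has length $(1+z)^{-1/2}$, and $0<\delta_k\le1$. A trial point $y$ of radius $1+z'$ therefore satisfies

$$(1+z')^2=(1+z-\alpha z)^2+\frac{\alpha^2}{1+z},\qquad z'\ge(1-\alpha)z,\qquad\ell(y)\ge\ell_k-\alpha.$$

*Case 1 ($z'<w_k$).* The identity gives $\alpha^2<3z(z+\alpha)$, so $\alpha<4z$. Hence $h(y)>h_k/2$ and $\ell(y)>\ell_k-5z$, so (2.3) fails for $j=k$. Condition (4.1) fails as well, since $m_k(\alpha)<0$ implies $m_k(\alpha)^2\alpha\le\alpha^3<64z^3<\kappa_h(10z)^{5/2}$.

*Case 2 ($z'\ge w_k$).* Either $h(y)\ge h_{\max}$, or $z_j/2=w_{j+1}\le z'<w_j$ for some $j<k$. In the latter case $h(y)\ge h_j/2$, and the identity gives $\alpha\le2\sqrt{z_j}$. Consequently,

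$$\ell(y)\ge-(z_j/2)^{1/4}-2\sqrt{z_j}\ge-z_j^{1/4}=\ell_j.$$

In either event, $(h(y),\ell(y))\in\mathcal F_k$.

Every trial is thus rejected, and restoration is invoked because $\alpha_k^{\min}>0$. It may return $x_{k+1}$, since $h_{k+1}<h_j/2$ for all $j\le k$. Assumptions G hold with $X$ a small closed disc about $(1,0)$, but $\|P_kg_k\|=1/(1+z_k)\to1$.

## 5. Conclusion and discussion

We have proved the global convergence of LsFSARC under the assumptions of [6] and for its whole parameter range. The proof consists of a Taylor estimate, a backward induction and one analysis of the line search. It needs no second-order expansion of the multiplier function, and it uses only $\varsigma,\phi>1$ in place of $\varsigma,\phi>2$.

The induction in Theorem 3.1 uses only (2.7), (3.4) and a lower bound on $\ell_k$. It therefore applies to any filter method with these three properties. Local convergence and complexity bounds are not addressed here. For background on the composite-step framework, see [2].
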